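# On the Error Bound for Trace Norm Regularization: A Short Proof of the Corrected Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

Hou, Zhou, So and Luo asserted that a broad class of trace norm–regularized problems has a Lipschitzian error bound, and that the proximal gradient method (PGM) therefore converges linearly on it. These assertions cannot be proved as stated, because they are false. Zhou and So refuted the error bound and restored it under strict complementarity. In this paper, we give a short, self-contained proof of the restored theorem. It rests on two identities for the polar factor of a matrix, and needs neither perturbation theory nor quadratic growth. We also refute the convergence assertion with a 2 × 2 matrix completion problem. Under the original assumptions alone, our argument yields a Hölderian error bound with a sharp exponent, and it identifies the instances in which the Lipschitzian bound holds.

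## 1 Introduction

Low-rank models in matrix completion, multi-task learning and matrix classification are often fitted by solving

$$\min_{X\in\mathbb R^{m\times n}}\{F(X)=f(X)+\tau\|X\|_*\},\tag{1}$$

where $f$ is a smooth convex loss, $\|X\|_*$ is the sum of the singular values of $X$, and $\tau>0$. The loss is seldom strongly convex. To explain the fast convergence of the PGM, one therefore looks for an *error bound*, which controls the distance to the optimal solution set by the length of a proximal gradient step [9].

The main theorem of Hou, Zhou, So and Luo [8, Theorem 3.1] asserts such a bound whenever $f$ is the composition of a linear map with a smooth function that is strongly convex on compact sets. Zhou and So [15, footnote 1] later reported a flaw in its perturbation argument, which D. Sun and Y. Cui had pointed out. They gave a counterexample [15, Section 4.4.4] and proved the bound under an additional strict complementarity condition [15, Proposition 12]. It is this corrected theorem that we reprove. We assume nothing about uniqueness of the solution or multiplicities of singular values.

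The proof in [15] has three stages. It reduces the error bound to calmness of a set-valued map, verifies bounded linear regularity of a pair of convex sets, and proves metric subregularity of $\partial\|\cdot\|_*$ by perturbing singular value decompositions. Drusvyatskiy and Lewis [5] streamlined the reduction by showing that the error bound is equivalent to quadratic growth. Their argument still requires a linear regularity theorem and the quadratic growth of the regularizer. For the trace norm, the latter follows from [15], from the theory of spectral functions in [2], or from Nghia's global inequality [10, Lemma 4.2]. Yu, Li and Pong [14] work instead with a semidefinite lifting and a calculus of Kurdyka–Łojasiewicz exponents. Direct arguments for related semidefinite problems appear in [3, 4].

Our proof bypasses these intermediate theorems. If $Y$ is a subgradient of the trace norm at $X$, then $H=(X^TX)^{1/2}$ satisfies

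$$X=YH,\qquad H=Y^TYH.$$

Both identities are polynomial in $Y$, so replacing $Y$ by the optimal subgradient $\bar Y$ causes an error of order $\|Y-\bar Y\|_F$. Thus $H$ is a positive semidefinite matrix that nearly solves one fixed linear system. A projection and a convex combination turn it into an exact solution. Singular vectors of different matrices are never compared.

Several ingredients are borrowed. The polar description of subgradients is known: see Hoheisel and Paquette [7, Lemma 3.3] for subgradients with orthonormal columns, and [15, Proposition 10] for a version in singular vector coordinates. The convex combination with a Slater point is Robinson's device [11]. The monotonicity estimate that finishes the proof comes from [13] and [8, Eq. (18)]. Our contribution is the use of the polar identities in place of the subregularity and growth analysis. All of these ingredients are proved below.

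## 2 Preliminaries

### 2.1 Basic Setup

We write $\|\cdot\|$ for the operator norm, $\mathbb S^n$ for the symmetric $n\times n$ matrices, and $\mathbb S^n_+$ for the positive semidefinite ones. The loss is

$$f(X)=h(\mathcal A(X)),\tag{2}$$

with $\mathcal A:\mathbb R^{m\times n}\to\mathbb R^p$ linear and $h$ convex. The following assumptions are those of [8] and are in force throughout.

**Assumption 2.1** *The set $\operatorname{dom}(h)$ is non-empty and open. On it, $h$ is differentiable and $\nabla h$ is $L$-Lipschitz. On each of its compact convex subsets, $h$ is strongly convex.*

**Assumption 2.2** *Problem (1) attains its minimum.*

Let $v^*$ be the optimal value, $\mathcal X$ the set of minimizers, and $L_f>0$ a Lipschitz constant of $\nabla f$. Distances between matrices are measured in the Frobenius norm.

### 2.2 The Optimal Solution Set

Since $h$ is strictly convex, $\mathcal A$ takes a single value $\bar z$ on $\mathcal X$. Hence $\nabla f$ takes a single value $\bar G=\mathcal A^*\nabla h(\bar z)$ there. With $\bar Y=-\bar G/\tau$, the optimality condition becomes

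$$\mathcal X=\{X:\mathcal A(X)=\bar z,\ \bar Y\in\partial\|X\|_*\}.\tag{3}$$

This convex set is closed, and the trace norm is constant on it, so it is compact. The level sets of $F$ are also bounded. Indeed, for small $\delta>0$, the function $F-v^*$ has a positive minimum $c$ on $\{X:\operatorname{dist}(X,\mathcal X)=\delta\}$. At greater distances, convexity gives $F(X)-v^*\ge(c/\delta)\operatorname{dist}(X,\mathcal X)$.

For each bounded set $\mathcal B\subset\operatorname{dom}(f)$, there is a $\sigma>0$ such that for all $X\in\mathcal B$ and $\bar X\in\mathcal X$,

$$\|\nabla f(X)-\bar G\|_F\le L\|\mathcal A\|\,\|\mathcal A(X)-\bar z\|_2,\tag{4}$$

$$\langle\nabla f(X)-\bar G,X-\bar X\rangle\ge\sigma\|\mathcal A(X)-\bar z\|_2^2.\tag{5}$$

Inequality (4) is immediate. For (5), take a closed ball about $\bar z$ in $\operatorname{dom}(h)$, and let $\sigma_0$ be a modulus of strong convexity of $h$ on it. Choose $\theta\in(0,1]$ so that $z'=\bar z+\theta(z-\bar z)$ lies in this ball for all $z\in\mathcal A(\mathcal B)$. Then monotonicity of $\nabla h$ gives

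$$\langle\nabla h(z)-\nabla h(\bar z),z-\bar z\rangle\ge\langle\nabla h(z')-\nabla h(\bar z),z-\bar z\rangle\ge\sigma_0\theta\|z-\bar z\|_2^2.$$

### 2.3 The Proximal Gradient Method and Its Residual

The proximity operator $\operatorname{prox}_\mu$ sends $M$ to the unique $Z$ with $M-Z\in\mu\,\partial\|Z\|_*$. It is nonexpansive, and it acts by soft-thresholding the singular values of $M$ at level $\mu$. The PGM is the iteration

$$X^{k+1}=\operatorname{prox}_{\tau\alpha_k}(X^k-\alpha_k\nabla f(X^k)),\tag{6}$$

whose iterates are understood to lie in $\operatorname{dom}(f)$. The residual map is $R(X)=\operatorname{prox}_\tau(X-\nabla f(X))-X$. It is Lipschitz continuous and vanishes exactly on $\mathcal X$. By definition,

$$Y(X):=-\frac{\nabla f(X)+R(X)}{\tau}\in\partial\|X+R(X)\|_*.\tag{7}$$

If $V\in\partial F(X)$, then $X=\operatorname{prox}_\tau(X-\nabla f(X)+V)$. Nonexpansiveness therefore gives

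$$\|R(X)\|_F\le\|V\|_F\quad\text{for all }V\in\partial F(X).\tag{8}$$

The assertion of [8, Theorem 3.1] is that the following property always holds:

**(EB)** *For each $\zeta\ge v^*$, there are $\eta,\epsilon>0$ such that $\operatorname{dist}(X,\mathcal X)\le\eta\|R(X)\|_F$ for all $X$ with $F(X)\le\zeta$ and $\|R(X)\|_F\le\epsilon$.*

## 3 Main Results

Define

$$E=\ker(I-\bar Y^T\bar Y),\qquad q=\dim E-\max_{X\in\mathcal X}\operatorname{rank}(X).$$

Thus $\dim E$ is the number of singular values of $\bar G$ equal to $\tau$. Proposition 4.2 below shows that $q\ge0$. We say that *strict complementarity* holds if $q=0$. This is the rank form of the condition in [15] that $\bar Y\in\operatorname{ri}\partial\|X^*\|_*$ for some $X^*\in\mathcal X$; see [7, Proposition 2.8].

**Theorem 3.1 (Error Bound)** *Suppose that strict complementarity holds. Then for each bounded set $\mathcal B\subset\operatorname{dom}(f)$, there is an $\eta>0$ such that*

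$$\operatorname{dist}(X,\mathcal X)\le\eta\|R(X)\|_F\quad\text{for all }X\in\mathcal B.$$

*In particular, (EB) holds, even without the restriction on $\|R(X)\|_F$.*

Linear convergence follows by a standard descent argument; cf. [9, 1]. As in [8], we take step sizes satisfying

$$0<\underline\alpha<\alpha_k<\bar\alpha<1/L_f\quad\text{for all }k\ge0.\tag{9}$$

Recall that convergence is *R-linear* if the errors are bounded by a geometric sequence with ratio less than one. It is *Q-linear* if they eventually shrink by a fixed factor less than one at every step.

**Theorem 3.2 (Linear Convergence)** *Suppose that (EB) holds, as it does under strict complementarity. Then, with step sizes (9), the values $F(X^k)$ converge Q-linearly to $v^*$, and the iterates $X^k$ converge R-linearly to a point of $\mathcal X$.*

**Proof.** Put $\Delta_k=\|X^{k+1}-X^k\|_F$. By (6), the matrix

$$V^k=\nabla f(X^{k+1})-\nabla f(X^k)+(X^k-X^{k+1})/\alpha_k$$

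belongs to $\partial F(X^{k+1})$, and $\|V^k\|_F\le2\Delta_k/\underline\alpha$. The subgradient inequality gives

$$F(X^k)-F(X^{k+1})\ge\langle V^k,X^k-X^{k+1}\rangle\ge(1/\bar\alpha-L_f)\Delta_k^2.\tag{10}$$

Hence $F(X^k)\le F(X^0)$ and $V^k\to\mathbf 0$. By (8), (EB) and (10), there is a constant $C>0$ such that for all large $k$,

$$F(X^{k+1})-v^*\le\|V^k\|_F\operatorname{dist}(X^{k+1},\mathcal X)\le\eta\|V^k\|_F^2\le C\,(F(X^k)-F(X^{k+1})).$$

Thus $F(X^k)-v^*$ eventually shrinks by the factor $C/(1+C)$. By (10), the steps $\Delta_k$ decay geometrically, so $X^k$ converges R-linearly. The limit lies in $\mathcal X$ because $\operatorname{dist}(X^{k+1},\mathcal X)\le\eta\|V^k\|_F\to0$. $\square$

Neither conclusion follows from Assumptions 2.1 and 2.2 alone. Part (a) of the next theorem is a variant of the counterexample of Zhou and So. Part (b) refutes [8, Theorem 3.2].

**Theorem 3.3 (Failure of the Original Statements)** *Let $m=n=2$, $\tau=1$, and*

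$$f(X)=\tfrac12(X_{11}-2)^2+\tfrac12(X_{22}-1)^2.\tag{11}$$

*This instance satisfies Assumptions 2.1 and 2.2, with $L_f=1$. However:*

*(a) Property (EB) fails.*

*(b) Let $X^0$ be symmetric with $X^0_{11}\ge0$ and $X^0_{12}\ne0$, and let the step sizes satisfy (9). Then $X^k$ does not converge R-linearly to a point of $\mathcal X$, and $F(X^k)$ converges neither R-linearly nor Q-linearly to $v^*$.*

The last theorem describes what the original assumptions do imply.

**Theorem 3.4 (Error Bounds without Strict Complementarity)**

*(a) For each bounded set $\mathcal B\subset\operatorname{dom}(f)$, there is an $\eta>0$ such that*

$$\operatorname{dist}(X,\mathcal X)\le\eta\|R(X)\|_F^{1/(2^{q+1}-1)}\quad\text{for all }X\in\mathcal B.$$

*For every $q\ge1$, there is an instance in which no larger exponent is valid.*

*(b) Let $\mathcal K=\{X:\bar Y\in\partial\|X\|_*\}$. Then (EB) holds if and only if there is a $\kappa>0$ such that*

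$$\operatorname{dist}(X,\mathcal X)\le\kappa\|\mathcal A(X)-\bar z\|_2\quad\text{for all }X\in\mathcal K.\tag{12}$$

Theorem 3.1 is proved in Section 4. Theorems 3.3 and 3.4 are proved in Section 5, on which Section 4 does not depend.

## 4 Proof of the Error Bound

Fix a bounded set $\mathcal B\subset\operatorname{dom}(f)$. For $X\in\mathcal B$, write

$$R=R(X),\qquad Y=Y(X),\qquad d=\operatorname{dist}(X,\mathcal X),\qquad e=\|\mathcal A(X)-\bar z\|_2+\|R\|_F.$$

All four are bounded on $\mathcal B$. We use $O(t)$ for a quantity of norm at most $Ct$, where $C$ depends only on the problem data and the bounded set under consideration. The main step is the following estimate.

**Lemma 4.1** *Under strict complementarity, $d=O(e)$.*

We first show how the theorem follows.

**Proof of Theorem 3.1.** Let $\bar X$ be the point of $\mathcal X$ nearest to $X$, and put $D=\nabla f(X)-\bar G$, so that $\|D\|_F\le L_fd$. By (3), (7) and monotonicity of the subdifferential,

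$$0\le\tau\langle Y-\bar Y,X+R-\bar X\rangle=-\langle D+R,X-\bar X+R\rangle.$$

Expanding and using (5), we obtain

$$\sigma\|\mathcal A(X)-\bar z\|_2^2+\|R\|_F^2\le-\langle D+X-\bar X,R\rangle\le(L_f+1)\,d\,\|R\|_F.$$

Hence, with or without strict complementarity,

$$e^2=O(d\,\|R\|_F).\tag{13}$$

Lemma 4.1 now gives $d^2=O(d\,\|R\|_F)$, and so $d=O(\|R\|_F)$. $\square$

### 4.1 Proof of Lemma 4.1

We begin with the polar identities. As for any norm and its dual, $W\in\partial\|Z\|_*$ means that $\|W\|\le1$ and $\langle W,Z\rangle=\|Z\|_*$.

**Proposition 4.2** *Let $\|W\|\le1$. Then $W\in\partial\|Z\|_*$ if and only if*

$$Z=WH\quad\text{and}\quad H=W^TWH\quad\text{for some }H\in\mathbb S^n_+.$$

*In that case $Z^TZ=H^2$, so $H$ and $Z$ have the same rank and the same Frobenius norm.*

**Proof.** Let $Z=\sum_i\sigma_iu_iv_i^T$ be a singular value decomposition with all $\sigma_i>0$. If $\langle W,Z\rangle=\sum_i\sigma_i$, then $u_i^TWv_i=1$ for every $i$. Equality in the Cauchy–Schwarz inequality forces $Wv_i=u_i$ and $W^Tu_i=v_i$, so $H=\sum_i\sigma_iv_iv_i^T$ satisfies both identities. Conversely, the identities give $Z^TZ=HW^TWH=H^2$. Hence $\|Z\|_*=\operatorname{tr}H=\operatorname{tr}(W^TWH)=\langle W,Z\rangle$. $\square$

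#### 4.1.1 Reduction to a Linear System

By (3) and Proposition 4.2, we have $\mathcal X=\{\bar YM:M\in\mathcal H\}$, where

$$\mathcal H=\mathcal L\cap\mathbb S^n_+,\qquad\mathcal L=\{M\in\mathbb S^n:\mathcal A(\bar YM)=\bar z,\ (I-\bar Y^T\bar Y)M=\mathbf 0\}.\tag{14}$$

Apply Proposition 4.2 to (7). This gives an $H\in\mathbb S^n_+$ with $X+R=YH$, $H=Y^TYH$ and $H=O(1)$. By (4) and (7), we have $Y-\bar Y=O(e)$. Since $\|Y\|,\|\bar Y\|\le1$, it follows that

$$\begin{aligned}X-\bar YH&=(Y-\bar Y)H-R=O(e),\\(I-\bar Y^T\bar Y)H&=(Y^TY-\bar Y^T\bar Y)H=O(e).\end{aligned}\tag{15}$$

The first line also gives $\mathcal A(\bar YH)-\bar z=O(e)$. Thus $H$ satisfies both equations in (14) up to $O(e)$. The distance to the solution set of a consistent linear system is at most the norm of its pseudoinverse times the norm of the residual. Using this fact, and then the first line of (15) with $\|\bar Y\|\le1$, we get

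$$\operatorname{dist}(H,\mathcal L)=O(e),\qquad d\le\operatorname{dist}(H,\mathcal H)+O(e).\tag{16}$$

#### 4.1.2 Restoring Positive Semidefiniteness

Every matrix in $\mathcal L$ has its range in $E$. By strict complementarity, some $H^*\in\mathcal H$ has rank $\dim E$. Hence there is a $\lambda>0$ with $v^TH^*v\ge\lambda\|v\|_2^2$ for all $v\in E$.

Let $H'$ be the point of $\mathcal L$ nearest to $H$, and put $\delta=\|H-H'\|_F$. Since $H\succeq\mathbf 0$, we have $v^TH'v\ge-\delta\|v\|_2^2$ for all $v$. Therefore the quadratic form of

$$H''=\frac{\lambda H'+\delta H^*}{\lambda+\delta}\in\mathcal L$$

is nonnegative on $E$. As $H''$ is symmetric with range in $E$, it belongs to $\mathcal H$. Consequently,

$$\operatorname{dist}(H,\mathcal H)\le\|H-H''\|_F\le\Big(1+\frac{\|H-H^*\|_F}{\lambda}\Big)\operatorname{dist}(H,\mathcal L).\tag{17}$$

Together, (16) and (17) give $d=O(e)$. This proves Lemma 4.1, and with it Theorem 3.1. $\square$

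## 5 The Role of Strict Complementarity

The examples in this section use the inequality $\|X\|_*\ge\operatorname{tr}X$ for square matrices. By Proposition 4.2 with $W=I$, equality holds exactly when $X\in\mathbb S^n_+$.

### 5.1 Proof of Theorem 3.3

The loss (11) has the form (2), with $\mathcal A(X)=(X_{11},X_{22})$ and $h(z)=\frac12\|z-(2,1)\|_2^2$. Moreover,

$$F(X)=2+(\|X\|_*-\operatorname{tr}X)+\tfrac12(X_{11}-1)^2+\tfrac12X_{22}^2.$$

Hence $v^*=2$, the only minimizer is $X^*=\operatorname{Diag}(1,0)$, and $\bar G=-I$.

**Part (a).** For $t>0$, let

$$X_t=\begin{bmatrix}1&t\\t&t^2\end{bmatrix}\in\mathbb S^2_+.$$

Then $\nabla f(X_t)+I=\operatorname{Diag}(0,t^2)$ belongs to $\partial F(X_t)$, so $\|R(X_t)\|_F\le t^2$ by (8). On the other hand, $\operatorname{dist}(X_t,\mathcal X)\ge t$ and $F(X_t)=2+t^4/2$. Letting $t\to0$ shows that (EB) fails for every $\zeta>2$.

**Part (b).** Suppose that $X^k$ is symmetric, with $X^k_{11}\ge0$ and $b_k:=X^k_{12}\ne0$. Then $M^k=X^k-\alpha_k\nabla f(X^k)$ is symmetric, has off-diagonal entry $b_k$, and satisfies

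$$M^k_{11}=(1-\alpha_k)X^k_{11}+2\alpha_k\ge2\alpha_k.$$

It therefore has distinct eigenvalues $\lambda_k>\mu_k$, with $\lambda_k\ge2\alpha_k$. The next iterate is obtained by applying $\phi_k(x)=\operatorname{sgn}(x)\max\{|x|-\alpha_k,0\}$ to these eigenvalues. On two points, $\phi_k$ agrees with an affine function. Hence $X^{k+1}=\theta_kM^k+\beta_kI$ for some scalar $\beta_k$, where

$$\theta_k=\frac{\phi_k(\lambda_k)-\phi_k(\mu_k)}{\lambda_k-\mu_k}>0.$$

Thus $X^{k+1}$ is symmetric and $b_{k+1}=\theta_kb_k\ne0$. Also, $\|X^{k+1}-M^k\|\le\alpha_k$ gives $X^{k+1}_{11}\ge\alpha_k>0$. By induction, these statements hold for every $k$.

If $X^k\to X^*$, then $M^k-\alpha_kI\to X^*$, so $\lambda_k-\alpha_k\to1$ and $\mu_k-\alpha_k\to0$. Since $\phi_k(\lambda_k)=\lambda_k-\alpha_k$ and $|\phi_k(\mu_k)|\le|\mu_k-\alpha_k|$, we get $\theta_k\to1$. Therefore $|b_k|^{1/k}\to1$. As $\|X^k-X^*\|_F\ge|b_k|$, the convergence is not R-linear.

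Finally, suppose that $F(X^k)\to v^*$ R-linearly, which includes the Q-linear case. Inequality (10) was proved without (EB), and it shows that the steps decay geometrically. Then $X^k$ converges R-linearly, and its limit is $X^*$ by continuity of $F$. This contradicts the preceding paragraph. $\square$

### 5.2 Proof of Theorem 3.4

Estimates (13), (15) and (16) did not use strict complementarity. Only (17) needs a replacement.

#### 5.2.1 The Hölderian Bound

The next proposition is a form of Sturm's error bound [12]. We include its facial reduction proof.

**Proposition 5.1** *Let $\mathcal L\subset\mathbb S^n$ be any affine subspace whose members have range in a subspace $E$, and let $q\ge0$ be an integer. Suppose that $\mathcal H=\mathcal L\cap\mathbb S^n_+$ contains a matrix of rank at least $\dim E-q$. Then, for $H$ in any bounded subset of $\mathbb S^n_+$,*

$$\operatorname{dist}(H,\mathcal H)=O\big(\operatorname{dist}(H,\mathcal L)^{2^{-q}}\big).$$

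**Proof.** Put $\delta=\operatorname{dist}(H,\mathcal L)$, which is bounded, and argue by induction on $q$. If $\mathcal H$ contains a matrix of rank $\dim E$, as it does when $q=0$, then the proof of (17) gives the result.

Otherwise, work in the space of symmetric matrices with range in $E$. There, $\mathcal L$ misses the open convex cone of matrices that are positive definite on $E$. Separation yields a nonzero $Z\succeq\mathbf 0$ with range in $E$ such that $\langle Z,\cdot\rangle\le0$ on $\mathcal L$. Being bounded above on an affine set, this functional is constant on $\mathcal L$. It is nonnegative on $\mathcal H\neq\emptyset$, so the constant is zero. Hence

$$\|ZH\|_F^2\le\|Z\|\,\|H\|\,\|Z^{1/2}H^{1/2}\|_F^2=\|Z\|\,\|H\|\,\langle Z,H\rangle=O(\delta).$$

The same inequality shows that $ZM=\mathbf 0$ for all $M\in\mathcal H$. Thus $\mathcal L'=\{M\in\mathcal L:ZM=\mathbf 0\}$ satisfies $\mathcal L'\cap\mathbb S^n_+=\mathcal H$. The residual bound for linear systems gives

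$$\operatorname{dist}(H,\mathcal L')=O(\delta+\|ZH\|_F)=O(\delta^{1/2}).$$

The members of $\mathcal L'$ have range in $E\cap\ker Z$, a proper subspace of $E$. Applying the induction hypothesis to $\mathcal L'$, with $q-1$ in place of $q$, completes the proof. $\square$

Put $N=2^{q+1}$. By (16) and Proposition 5.1, we have $d=O(e^{2^{-q}})$. Then (13) gives $d^N=O(e^2)=O(d\,\|R\|_F)$, which is the bound in part (a).

For sharpness, we adapt Sturm's chain example [12]. Let $q\ge1$, index rows and columns by $0,\dots,q$, and take $\tau=1$ and

$$f(X)=\tfrac12(\operatorname{tr}X-2)^2+g(X),\qquad g(X)=\tfrac12\sum_{i=1}^{q-1}(X_{ii}-X_{0,i+1})^2+\tfrac12X_{qq}^2.$$

This is a square loss, and

$$F(X)=\tfrac32+(\|X\|_*-\operatorname{tr}X)+\tfrac12(\operatorname{tr}X-1)^2+g(X).$$

If $X\succeq\mathbf 0$ and $g(X)=0$, then the rows and columns indexed by $q,q-1,\dots,1$ vanish in turn. So the only minimizer is $\operatorname{Diag}(1,0,\dots,0)$, and $\bar Y=I$. In particular, the instance has the prescribed value of $q$.

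Let $x_0=1$ and $x_i=t^{2^{i-1}}$ for $1\le i\le q$, and put $X_t=xx^T/\|x\|_2^2$. For small $t>0$,

$$F(X_t)-v^*\le t^N/2,\qquad\operatorname{dist}(X_t,\mathcal X)\ge\sqrt2\,t/\|x\|_2^2\ge t.$$

As in Ekeland's principle [6], let $Z_t$ minimize $F(\cdot)+t^{N-1}\|\cdot-X_t\|_F$. Comparison with $X_t$ gives $\|Z_t-X_t\|_F\le t/2$, so $\operatorname{dist}(Z_t,\mathcal X)\ge t/2$. The optimality condition for $Z_t$ and (8) give $\|R(Z_t)\|_F\le t^{N-1}$. Letting $t\to0$ excludes every exponent larger than $1/(N-1)$.

#### 5.2.2 The Characterization of (EB)

Assume (12), and let $P$ be the orthogonal projector onto $E$. Since $I-\bar Y^T\bar Y$ is symmetric with kernel $E$, the second line of (15) gives $(I-P)H=O(e)$. Hence

$$H-PHP=(I-P)H+PH(I-P)=O(e).$$

The matrix $X'=\bar YPHP$ belongs to $\mathcal K$ by Proposition 4.2, and $X-X'=O(e)$ by the first line of (15). Therefore

$$d\le\|X-X'\|_F+\kappa\|\mathcal A(X')-\bar z\|_2=O(e).$$

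Together with (13) and the boundedness of level sets, this proves (EB).

Conversely, assume (EB). For $X\in\mathcal K\cap\operatorname{dom}(f)$, we have $\nabla f(X)-\bar G\in\partial F(X)$. By (4) and (8),

$$\|R(X)\|_F\le L\|\mathcal A\|\,\|\mathcal A(X)-\bar z\|_2.$$

Thus (EB), with any $\zeta>v^*$, gives (12) for all $X\in\mathcal K$ sufficiently close to $\mathcal X$. The set $\mathcal K$ is convex by Proposition 4.2, and it contains $\mathcal X$. Moving a point of $\mathcal K$ toward its projection onto $\mathcal X$ scales both sides of (12) by the same factor. Hence (12) holds on all of $\mathcal K$. $\square$

## 6 Conclusion

The error bound and the convergence theorem of [8] are false as stated, and both become true under strict complementarity. We have shown that the corrected error bound follows from two polar identities, one convex combination and the monotonicity of the subdifferential. The same reduction gives a sharp Hölderian bound under the original assumptions. It would be interesting to find similar identities for other unitarily invariant regularizers.

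## References

Numbered results in [5, 7, 10, 15] refer to the arXiv versions.

[1] H. Attouch, J. Bolte, and B. F. Svaiter. Convergence of Descent Methods for Semi-Algebraic and Tame Problems: Proximal Algorithms, Forward–Backward Splitting, and Regularized Gauss–Seidel Methods. *Mathematical Programming*, 137:91–129, 2013.

[2] Y. Cui, C. Ding, and X. Zhao. Quadratic Growth Conditions for Convex Matrix Optimization Problems Associated with Spectral Functions. arXiv:1702.03262, 2017.

[3] L. Ding, Y. Fei, Q. Xu, and C. Yang. Spectral Frank–Wolfe Algorithm: Strict Complementarity and Linear Convergence. arXiv:2006.01719, 2020.

[4] L. Ding and M. Udell. A Strict Complementarity Approach to Error Bound and Sensitivity of Solution of Conic Programs. arXiv:2012.00183, 2020.

[5] D. Drusvyatskiy and A. S. Lewis. Error Bounds, Quadratic Growth, and Linear Convergence of Proximal Methods. *Mathematics of Operations Research*, 43(3):919–948, 2018. arXiv:1602.06661.

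[6] I. Ekeland. On the Variational Principle. *Journal of Mathematical Analysis and Applications*, 47(2):324–353, 1974.

[7] T. Hoheisel and E. Paquette. Flatness of the Nuclear Norm Sphere, Simultaneous Polarization, and Uniqueness in Nuclear Norm Minimization. arXiv:2205.08442, 2022.

[8] K. Hou, Z. Zhou, A. M.-C. So, and Z.-Q. Luo. On the Linear Convergence of the Proximal Gradient Method for Trace Norm Regularization. In *Advances in Neural Information Processing Systems 26*, 2013.

[9] Z.-Q. Luo and P. Tseng. Error Bounds and Convergence Analysis of Feasible Descent Methods: A General Approach. *Annals of Operations Research*, 46(1):157–178, 1993.

[10] T. T. A. Nghia. Geometric Characterizations of Lipschitz Stability for Convex Optimization Problems. arXiv:2402.05215, 2024.

[11] S. M. Robinson. An Application of Error Bounds for Convex Programming in a Linear Space. *SIAM Journal on Control*, 13(2):271–273, 1975.

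[12] J. F. Sturm. Error Bounds for Linear Matrix Inequalities. *SIAM Journal on Optimization*, 10(4):1228–1248, 2000.

[13] P. Tseng. Approximation Accuracy, Gradient Methods, and Error Bound for Structured Convex Optimization. *Mathematical Programming*, 125(2):263–295, 2010.

[14] P. Yu, G. Li, and T. K. Pong. Kurdyka–Łojasiewicz Exponent via Inf-Projection. arXiv:1902.03635, 2019.

[15] Z. Zhou and A. M.-C. So. A Unified Approach to Error Bounds for Structured Convex Optimization Problems. *Mathematical Programming*, 165(2):689–728, 2017. arXiv:1512.03518.
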